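\documentclass[10pt,twocolumn,final]{IEEEtran}

\usepackage{amsmath,amsfonts}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\XP}{\hat{X}^{\rm PL}}
\newcommand{\XC}{\hat{X}^{\C}}
\newcommand{\tY}{\tilde{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimax Optimality of Partially Linear Estimation by a Change of Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimation of a random vector $X$ from measurements $Y$ and $Z$ when only $\Cov(X)$, $\Cov(X,Y)$, $\EE[X|Z]$ and the distribution of $(Y,Z)$ are known. Michaeli, Sigalov and Eldar proved that the partially linear minimum mean squared error (PLMMSE) estimator then has the least worst-case error of all estimators. We give a short proof of this theorem under the same hypotheses. Subtracting the PLMMSE estimate from $X$ turns the problem into one in which the unknown may be independent of the measurements, so that nothing improves on guessing zero. The proof needs only the smoothing property and the normal equations. It also shows that the minimax estimator is unique, and it recovers optimality within the partially linear class as a consequence. We apply the same substitution to the more general multi-domain regression theorem of Michaeli, Eldar and Sapiro.
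\end{abstract}

\section{Introduction}
\label{sec:introduction}

The mean squared error (MSE) of an estimator depends on the joint distribution of the signal and the measurements. When this distribution is only partly specified, it is natural to rank estimators by their largest MSE over all distributions that fit the specification. For instance, if just the first- and second-order moments are given, then the linear minimum MSE (LMMSE) estimator is best in this sense \cite{ME11}.

Michaeli, Sigalov and Eldar \cite{MSE12} treated a signal $X$ with two sets of measurements, $Y$ and $Z$, about which different amounts are known. They derived the partially linear minimum MSE (PLMMSE) estimator, which is the best one of the form $\bB Y+b(Z)$. Their main theorem \cite[Thm.~3]{MSE12} says that it is minimax among \emph{all} estimators when the known quantities are $\Cov(X)$, $\Cov(X,Y)$, $\EE[X|Z]$ and the distribution of $(Y,Z)$. The proof builds a least favorable distribution from a matrix formula and computes its moments one by one. Michaeli, Eldar and Sapiro \cite{MES12} later obtained a version for arbitrary linear spaces of estimators, whose proof is the simplest earlier one that we know of.

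In this paper we reduce the theorem to its trivial case. Suppose that $\EE[X|Z]=0$ and $\Cov(X,Y)=0$. Then $X$ may be independent of the measurements, and so the zero estimator is minimax. We show that every instance of the problem is a translate of such a case, and that the translation is the PLMMSE estimate. This one observation replaces the separate verifications of the earlier proofs.

Section~\ref{sec:PLE} recalls the estimator. Section~\ref{sec:ParKno} states the theorem, draws some consequences and compares the proof with its predecessors. Section~\ref{sec:multi} applies the method to the setting of \cite{MES12}. The proof of the main theorem is in Appendix~\ref{app:minimax}, and it uses no result from the cited works.

\section{The Partially Linear Estimator}
\label{sec:PLE}

Our notation follows \cite{MSE12}. The random variables (RVs) $X$, $Y$ and $Z$ have dimensions $M$, $N$ and $Q$, and the first two have finite second moments. We write $\bGa_{XY}$ for $\Cov(X,Y)$, $F_{YZ}$ for the distribution of $(Y,Z)$, and $\dag$ for the pseudo-inverse. An estimator is any $\RN^M$-valued Borel function of $(Y,Z)$, and estimators that agree almost surely are identified. An estimator is \emph{partially linear} if it equals $\bB Y+b(Z)$ for a fixed matrix $\bB$ and a function $b$.

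Given a distribution of $(X,Y,Z)$, the PLMMSE estimator of \cite{MSE12} is
\begin{equation}\label{eq:Xhat}
\XP=\bA\tY+\EE[X|Z],
\end{equation}
where
\begin{equation}
\tY=Y-\EE[Y|Z],\qquad \bA=\bGa_{X\tY}\bGa_{\tY\tY}^\dag .
\end{equation}
It is partially linear and square-integrable. We take \eqref{eq:Xhat} as a definition and assume no optimality property. Once computed, $\XP$ is a fixed function of $(Y,Z)$, which can be tested under other distributions as well.

Two textbook facts will be used. The first is the \emph{smoothing property}: a square-integrable RV whose conditional mean given $Z$ vanishes, such as $\tY$, has mean zero and is uncorrelated with all square-integrable functions of $Z$. The second is that $\bA$ solves the \emph{normal equations}
\begin{equation}\label{eq:normal}
\bA\bGa_{\tY\tY}=\bGa_{X\tY},
\end{equation}
even if $\bGa_{\tY\tY}$ is singular. Indeed, each column $v$ of $\bI-\bGa_{\tY\tY}^\dag\bGa_{\tY\tY}$ satisfies $\bGa_{\tY\tY}v=0$. Thus $v^T\tY$ has zero variance, and $\bGa_{X\tY}v=0$.

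\section{Optimality Under Partial Knowledge}
\label{sec:ParKno}

The following is \cite[Thm.~3]{MSE12}, stated with the remainder term that our proof supplies.

\begin{theorem}\label{thm:minimax}
Let $\A$ consist of all distributions of $(X,Y,Z)$ that have a prescribed marginal $F_{YZ}$ and obey
\begin{equation}\label{eq:setA}
\begin{gathered}
\EE[X|Z]=g(Z),\qquad \Cov(X,Y)=\bGa_{XY},\\
\Cov(X)=\bGa_{XX},
\end{gathered}
\end{equation}
with prescribed right-hand sides. Compute $\XP$ from any $F_0\in\A$, and put $\bSi=\bGa_{XX}-\Cov(\XP)$. Then $\XP$ has MSE $\Tr\bSi$ under every member of $\A$, whereas every estimator $\hat{X}$ satisfies
\begin{equation}\label{eq:bound}
\sup_{F\in\A}\EE_F\|X-\hat{X}\|^2\geq\Tr\bSi+\EE\|\hat{X}-\XP\|^2 .
\end{equation}
Hence $\XP$ is the unique minimizer of the worst-case MSE over $\A$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:minimax}.
\end{IEEEproof}

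The idea is the one used to solve an inhomogeneous linear system. The first two constraints in \eqref{eq:setA} are linear in $X$, and $X=\XP$ is a particular solution of them. The difference $W=X-\XP$ therefore obeys the homogeneous constraints, which allow it to be independent of $(Y,Z)$.

As a small example, let $Z$ be constant, $Y\sim\N(0,1)$ and $X=Y^3$. Then $\XP=3Y$, and $W=Y^3-3Y$ has variance $6$. Making $W$ independent of $Y$ produces the signal $3Y+(V^3-3V)$, where $V$ is an independent copy of $Y$. The constraints cannot tell this signal from the original one. The MSE of $\XP$ is still $6$, but that of the formerly perfect estimator $Y^3$ is now $12$.

\subsection{Consequences}

Two properties that precede the minimax theorem in \cite{MSE12} can now be deduced afterwards. The second of them is \cite[Thm.~2]{MSE12}.

\begin{corollary}\label{cor:PL}
The estimator $\XP$ is the same for all choices of $F_0\in\A$. Under each member of $\A$, it is the unique partially linear estimator of least MSE.
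\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{app:PL}.
\end{IEEEproof}

The two terms of \eqref{eq:Xhat} are uncorrelated, so the minimax MSE is the trace of\footnote{The MSE formula in Appendix~D of the arXiv version of \cite{MSE12} lacks the term $\Cov(g(Z))$. That term is constant over $\A$, so the argument there is unaffected.}
\begin{equation}\label{eq:Sigma}
\bSi=\bGa_{XX}-\Cov(g(Z))-\bGa_{X\tY}\bGa_{\tY\tY}^\dag\bGa_{\tY X}.
\end{equation}
This formula plays no part in the proof.

\subsection{Relation to Earlier Proofs}

\paragraph{Synthesis of a worst case}
The proof in \cite[Apps.~C--E]{MSE12} expresses $\bGa_{X\tY}$, $\bGa_{\tY\tY}$ and the MSE of $\XP$ through the prescribed quantities. It then argues that \eqref{eq:Sigma} is a valid covariance matrix and adds to $\XP$ independent noise with this covariance. Finally, it computes $\EE[X|Z]$, $\Cov(X)$, $\Cov(X,Y)$ and $\EE[X|Y,Z]$ for the resulting signal. Our least favorable distribution has the same form, and the credit for that form belongs to \cite{MSE12}. Here, however, it is simply a product of two marginals that already exist. There is no covariance matrix to find or to validate, and the single line \eqref{eq:orth} is all that remains of the matrix calculations.

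\paragraph{Projection and reflection}
Theorem~1 of \cite{MES12} concerns the MSE minimizer in a sum of two linear spaces. It asserts that this minimizer does not depend on the feasible distribution, that neither does its MSE, and that it is minimax. As we recall its proof,\footnote{This description is from memory and has not been rechecked against the appendix of \cite{MES12}. None of our proofs depends on it.} the last claim is obtained by noting that the minimizer itself obeys the linear constraints, reflecting $X$ about it, checking that the reflected signal is feasible, and comparing the two MSEs of a competitor through the parallelogram law. To reach Theorem~\ref{thm:minimax} along this route, two more steps are needed. The minimizer must be identified with \eqref{eq:Xhat}, for which \cite{MES12} quotes \cite{MSE12}. Feasibility must also be checked for the full matrix $\Cov(X)$, because \cite{MES12} fixes only $\EE\|X\|^2$.

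Our proof solves no preliminary minimization problem and needs no invariance argument for the estimator. The constant MSE and the worst case are both read off one restatement of the constraints, namely \eqref{eq:setW}. A single distribution then serves against all competitors, so there is no pair of MSEs to compare.

\paragraph{Classical ingredients}
An estimator with constant risk that is optimal under one feasible distribution is minimax by a standard argument (cf.\ \cite[Ch.~5]{LC98}). Centering a feasible set at a particular solution of its linear constraints is familiar from the hypercircle method of optimal recovery \cite{GW59}. Our contribution is the reduction that this centering gives in the present problem.

\section{Application to Multi-Domain Regression}
\label{sec:multi}

The saving does not come from treating a narrower problem than \cite{MES12}. The same substitution proves the three claims of \cite[Thm.~1]{MES12} together.

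Let $\B_Y$ and $\B_Z$ be linear spaces of square-integrable estimators that depend on $Y$ alone and on $Z$ alone, respectively, and put $\C=\B_Y+\B_Z$. Fix $\varphi\in\B_Y$, $\psi\in\B_Z$ and a number $c$. Let $\F$ consist of the distributions with marginal $F_{YZ}$ and $\EE\|X\|^2=c$ under which $\varphi$ and $\psi$ minimize the MSE over their respective spaces.

\begin{theorem}\label{thm:multi}
Suppose that $\XC$ minimizes the MSE over $\C$ under some $F_0\in\F$. Then it does so under every member of $\F$, always with MSE $r=c-\EE\|\XC\|^2$. Among all estimators, it is the unique minimizer of the worst-case MSE over $\F$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:multi}.
\end{IEEEproof}

\section{Conclusions}

We proved the minimax theorem of Michaeli, Sigalov and Eldar by taking the PLMMSE error, in place of the signal, as the unknown. In this variable the available knowledge is compatible with independence from the measurements, and so no correction to the estimate can help in the worst case. The argument covers singular covariance matrices and arbitrary competing estimators, and it extends to multi-domain regression.

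\appendices

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

Put $W=X-\XP$. Under $F_0$ we have $\EE[W|Z]=\EE[\tY|Z]=0$, so smoothing and \eqref{eq:normal} give
\begin{equation}\label{eq:orth}
\Cov(W,Y)=\Cov(W,\tY)=\bGa_{X\tY}-\bA\bGa_{\tY\tY}=0 .
\end{equation}
Thus $\EE[\XP|Z]=g(Z)$ and $\Cov(\XP,Y)=\bGa_{XY}$, and these two identities involve only $F_{YZ}$. For any distribution with this marginal, \eqref{eq:setA} is therefore equivalent to
\begin{equation}\label{eq:setW}
\EE[W|Z]=0,\quad \Cov(W,Y)=0,\quad \Cov(W)=\bSi .
\end{equation}
Indeed, the first two conditions correspond by subtraction. They make $W$ uncorrelated with the partially linear RV $\XP$, so that $\Cov(X)=\Cov(\XP)+\Cov(W)$ and the third conditions correspond too. In particular, $\EE\|W\|^2=\Tr\bSi$ throughout $\A$.

Now replace the joint distribution of $W$ and $(Y,Z)$ under $F_0$ by the product of these two marginals. Since $W$ has mean zero, \eqref{eq:setW} still holds, so $X=\XP+W$ defines a member of $\A$. Under it, independence gives, for every estimator $\hat{X}$,
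\begin{equation}\label{eq:pyth}
\EE\|X-\hat{X}\|^2=\EE\|W\|^2+\EE\|\hat{X}-\XP\|^2 ,
\end{equation}
both sides being infinite if $\hat{X}$ is not square-integrable. This proves \eqref{eq:bound}. \hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:PL}}
\label{app:PL}

Every choice of $F_0$ yields the unique minimax estimator over the same set $\A$, which proves the first claim. If $\hat{X}=\bB Y+b(Z)$ has finite MSE, then $b(Z)$ is square-integrable, and \eqref{eq:setW} gives $\EE[W^T(\hat{X}-\XP)]=0$. For such an estimator, \eqref{eq:pyth} therefore holds under every member of $\A$, which proves the second claim. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:multi}}
\label{app:multi}

Write $U\perp\B$ if $\EE[U^TV]=0$ for all $V\in\B$. By the orthogonality principle, an element of a linear space $\B$ minimizes the MSE over $\B$ if and only if its error $U$ satisfies $U\perp\B$. Subtracting errors under $F_0$ gives $\XC-\varphi\perp\B_Y$ and $\XC-\psi\perp\B_Z$. These relations involve only $F_{YZ}$. For any distribution with this marginal, the remaining conditions defining $\F$ are therefore equivalent to
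\begin{equation}\label{eq:setWmulti}
W\perp\C,\qquad \EE\|W\|^2=r,
\end{equation}
where $W=X-\XC$ and we used $\XC\in\C$ for the second condition. This proves the first two claims and shows that $r\geq0$.

An RV $W\sim\N(0,(r/M)\bI)$ independent of $(Y,Z)$ satisfies \eqref{eq:setWmulti}. Under the resulting member of $\F$, every estimator $\hat{X}$ has MSE $r+\EE\|\hat{X}-\XC\|^2$, which proves the last claim. \hfill\IEEEQED

\begin{thebibliography}{9}

\bibitem{ME11}
T.~Michaeli and Y.~C. Eldar, ``Hidden relationships: Bayesian estimation with partial knowledge,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~5, 2011.

\bibitem{MSE12}
T.~Michaeli, D.~Sigalov, and Y.~C. Eldar, ``Partially linear estimation with application to sparse signal recovery from measurement pairs,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~5, 2012. Theorem and appendix numbers refer to arXiv:1103.5639.

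\bibitem{MES12}
T.~Michaeli, Y.~C. Eldar, and G.~Sapiro, ``Semi-supervised single- and multi-domain regression with multi-domain training,'' \emph{Information and Inference}, vol.~1, no.~1, pp.~68--97, 2012. By Theorem~1 we mean the first theorem of arXiv:1203.4422, ``Multi-domain minimax-MSE prediction.''

\bibitem{LC98}
E.~L. Lehmann and G.~Casella, \emph{Theory of Point Estimation}, 2nd~ed. New York: Springer, 1998.

\bibitem{GW59}
M.~Golomb and H.~F. Weinberger, ``Optimal approximation and error bounds,'' in \emph{On Numerical Approximation}, R.~E. Langer, Ed. Madison: Univ. of Wisconsin Press, 1959, pp.~117--190.

\end{thebibliography}

\end{document}
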